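# The Null Distribution of Distance Correlation Without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias-corrected distance correlation $\mathrm{Dcor}_n$ can be computed from any sample, and comparing it with a fixed chi-square or Student distribution avoids the cost of permutation. The limit theory behind these fast tests, however, assumes moments. In this paper we remove that assumption for Euclidean data of fixed dimension. Both tests turn out to be governed by whether the smaller of two independent copies of the norm lies in the domain of attraction of the normal law. On the testing side, we characterize the marginals for which the chi-square test stays valid at small levels, and all pairs of marginals for which the t-test is asymptotically exact. On the theoretical side, $n\,\mathrm{Dcor}_n$ converges to $\mathcal N(0,2)$ for a Cauchy sample against any independent sample with finite mean, already in dimension one. For two independent Cauchy samples it converges to $\mathcal N(0,1)$, although its variance tends to $2$. Heavier power tails give a Poisson quadratic form or zero.

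## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and consider testing
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y .$$
A standard statistic is the distance correlation [21] in its bias-corrected form [20]. Write $T_n=n\,\mathrm{Dcor}_n$. With finite means, the null limit of $T_n$ is a weighted sum of centered chi-square variables. See [21, 13, 22] for this theory and [6] for recent work on approximating the limit. Normal limits are known when the dimension grows [19, 7, 9], and they motivate the t-test of Székely and Rizzo [19]. Shen, Panda and Vogelstein [18] proposed to compare $T_n$ with $\chi_1^2-1$ instead, and presented this test as valid for arbitrary marginals.

The first experiment in [18] raises a question that this theory does not cover. It compares the null distribution with the weighted chi-square limit for data containing Cauchy noise. Such data have no mean, their distance variance is infinite, and the limiting weights do not exist. Yet $T_n$ is self-normalized: under $H_0$ it has mean zero and variance at most $2n/(n-3)$ for all marginals. What does it converge to, and for which marginals do the fast tests work?

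Earlier treatments of heavy tails change the metric or weight function [1, 3], or study the population quantity when moments fail [10]. Our model is the theory of Student's statistic, for which Giné, Götze and Mason [8] characterized asymptotic normality and [12, 11] found the heavy-tailed limits. Two other precedents are close. Weighted $L_p$ norms of the univariate empirical process pass through Gaussian and Poisson regimes as the weight grows [2], and heavy-tailed sample autocorrelations shrink unusually fast [4]. We know of no null limit for Euclidean distance correlation with infinite distance variance.

In this paper we derive such limits and use them to give necessary and sufficient conditions for both fast tests. The converse statements assume nothing about the regularity of the tails. The Appendix contains background, all proofs, and the calculations for the examples.

## 2 Method

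Throughout, $X$ and $Y$ are independent and non-constant, their laws do not depend on $n$, and distances are Euclidean. The *asymptotic size* of a test is the upper limit of its rejection probability.

### 2.1 The Fast Tests and Three Tail Classes

Let $U\sim\chi^2_1-1$ and define $t_\alpha$ by $P(U\ge t_\alpha)=\alpha$. The chi-square test rejects when $T_n\ge t_\alpha$. The t-test compares a statistic equal to $T_n/\sqrt2+o_P(1)$ with a Student quantile whose degrees of freedom diverge. It is therefore asymptotically exact at every level if and only if $T_n\xrightarrow{D}\mathcal N(0,2)$.

Put $G(t)=P(|X|>t)$ and $M=\min(|X_1|,|X_2|)$, and consider the condition
$$\frac{t^2G(t)^2}{\int_0^t s\,G(s)^2\,ds}\longrightarrow0\qquad(t\to\infty).\tag{1}$$
This is the classical criterion for $M$ to lie in the domain of attraction of the normal law. It holds whenever $EM^2<\infty$.

**Definition 1.** We call $X$ *subcritical* if $EM^2<\infty$, *critical* if $EM^2=\infty$ and (1) holds, and *supercritical* if (1) fails.

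A finite mean implies subcriticality, because $M^2\le|X_1||X_2|$. Any law with $G(t)\asymp1/t$ is critical. Any law with $G(t)\asymp t^{-\gamma}$, $0<\gamma<1$, is supercritical.

### 2.2 The Chi-Square Test Without Moments

The next result follows from Theorems 3 and 4 in Section 3.

**Theorem 1.**

(a) *If neither $X$ nor $Y$ is supercritical, the chi-square test has asymptotic size at most $\alpha$ for all sufficiently small $\alpha$. If in addition one of them is critical, the asymptotic size is at most $\alpha/2$ for every $\alpha\le0.05$.*

(b) *If $X$ is supercritical and $Y$ is lognormal, the ratio of the asymptotic size to $\alpha$ tends to infinity as $\alpha\to0$.*

*Hence the test is asymptotically valid at small levels against each $Y$ with finite mean if and only if $X$ satisfies* (1).

### 2.3 The T-Test in Fixed Dimension

Let $Q(u)=\inf\{t\ge0:G(t)\le u\}$. Breaking ties by independent randomization, write $|X_i|=Q(R_i)$ with $R_i$ uniform on $(0,1)$, and put $R_{ij}=\max(R_i,R_j)$. Using the distance-induced kernel [16]
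$$k(x,x')=|x|+|x'|-|x-x'|,$$
define the truncated second moment
$$V_X(s)=E\big[k(X_1,X_2)^2;\ R_{12}\ge1/s\big],\qquad s\ge1 .$$
Define the ranks $S_i,S_{ij}$ and the function $V_Y$ from $Y$ in the same way, and set
$$\rho_n=\frac1{V_X(n)V_Y(n)}\int_1^nV_Y(n/s)\,dV_X(s)\in[0,1].$$

**Theorem 2.** *For arbitrary $X$ and $Y$, $T_n\xrightarrow{D}\mathcal N(0,2)$ if and only if one of the following holds:*

(i) *one variable is critical and the other is subcritical;*

(ii) *both are critical and $\rho_n\to1$.*

Thus a test designed for high dimension can be exact in dimension one, but only if some mean is infinite. Section 4 shows that case (ii) occurs.

### 2.4 Fast Tests for K-Sample

Following [18], a $K$-sample problem is converted to an independence problem by taking $Y$ to be the one-hot encoding of the group label. We take the labels to be random.

**Corollary 1.** *Let $K\ge2$.*

(a) *The $K$-sample t-test is asymptotically exact at every level if and only if the common distribution is critical.*

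(b) *Suppose the labels are equiprobable and $P(X>t)=1/\log t$ for $t\ge e$. Then $T_n$ converges in distribution to a variable equal to $\sqrt{2(K-1)}$ with probability $1/K$, and to $-\sqrt{2/(K-1)}$ otherwise.*

(c) *The smallest $t$ such that $\limsup_nP(T_n>t)\le1/K$ for all independent pairs, of all dimensions, is $\sqrt{2(K-1)}$.*

## 3 Supporting Theory

For subcritical $Y$, let $g$ denote the kernel $k$, doubly centered under the law of $Y$ and scaled so that $Eg(Y_1,Y_2)^2=1$. Its eigenvalues $\mu_j$ are nonnegative and satisfy $\sum\mu_j^2=1$. For subcritical $X$, define $f$ and $\lambda_i$ likewise.

### 3.1 The Limiting Null Distribution for Critical Tails

**Theorem 3.**

(a) *If both variables are subcritical, then $T_n\xrightarrow{D}\sum_{i,j}\lambda_i\mu_j(\mathcal N_{ij}^2-1)$, with independent standard normal $\mathcal N_{ij}$.*

(b) *If one is critical and the other is subcritical, then $T_n\xrightarrow{D}\mathcal N(0,2)$.*

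(c) *If both are critical, then $T_n\xrightarrow{D}\mathcal N(0,2\rho)$ along every subsequence on which $\rho_n\to\rho$.*

Part (a) is the classical regime, and is included only for completeness.

The loss of variance in (c) has a geometric explanation. A pair of observations spans the rectangle $[0,R_{12}]\times[0,S_{12}]$ of tail ranks. The denominator of $T_n$ treats the two samples separately, so it sees all scales with $R_{12}\ge1/n$ and $S_{12}\ge1/n$. The numerator effectively sees only rectangles of area at least $1/n$. The fraction of the variance carried by these rectangles is $\rho_n$.

### 3.2 Failure of Upper Tail Dominance

**Theorem 4.** *Let $X$ be supercritical.*

(a) *There is $c>0$ such that for each $t\ge1$ some binary $Y$ gives $\limsup_nP(T_n>t)\ge c/t^2$.*

(b) *If $E|Y|^2<\infty$, there are $c,C>0$ such that $\limsup_nP(T_n>t)\ge c\,P(|Y|>Ct)^2$ for all $t\ge1$.*

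So for every supercritical law, Chebyshev's inequality is sharp up to a constant over two-sample problems.

### 3.3 The Limiting Null Distribution for Heavier Power Tails

Recall that $X$ is regularly varying with index $\gamma$ and spectral measure $\sigma$ if, for each $x>0$,
$$P(|X|>tx,\ X/|X|\in\cdot\,)/G(t)\to x^{-\gamma}\sigma(\cdot)$$
weakly as $t\to\infty$. Let $\tau_1<\tau_2<\cdots$ be the points of a unit Poisson process, and let the $\Theta_i$ be i.i.d. with law $\sigma$. Take these two sequences and $(Y_i)$ to be mutually independent, and put $\xi_i=\tau_i^{-1/\gamma}\Theta_i$.

**Theorem 5.** *Let $X$ be regularly varying with index $\gamma\in(0,1)$. If $Y$ is subcritical, then*
$$T_n\xrightarrow{D}W=\frac{\sum_{i\ne j}k(\xi_i,\xi_j)\,g(Y_i,Y_j)}{\big(\sum_{i\ne j}k(\xi_i,\xi_j)^2\big)^{1/2}},$$
*where the numerator converges in $L^2$ given $(\xi_i)$. For every other $Y$, $T_n\to0$ in probability.*

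The variable $W$ has mean $0$ and variance $2$. By Theorem 2 it is not normal.

## 4 Numerical Examples

The numbers in this section are evaluated from the limit laws, not simulated. Details are in Appendix C.

### 4.1 Power Tails

Suppose both variables are regularly varying, with tails asymptotic to constant multiples of $t^{-\gamma_X}$ and $t^{-\gamma_Y}$. The limit of $T_n$ is then determined in every case.

| | $\gamma_Y>1$ | $\gamma_Y=1$ | $\gamma_Y<1$ |
|---|---|---|---|
| $\gamma_X>1$ | weighted chi-square | $\mathcal N(0,2)$ | $W$, roles exchanged |
| $\gamma_X=1$ | $\mathcal N(0,2)$ | $\mathcal N(0,1)$ | $0$ |
| $\gamma_X<1$ | $W$ | $0$ | $0$ |

Logarithmic factors matter in the central cell. Let both variables be real and symmetric, with $G(t)\sim t^{-1}(\log t)^{(\beta-1)/2}$ and $\beta\ge0$. Then
$$T_n\xrightarrow{D}\mathcal N\!\left(0,\ \frac{2\,\Gamma(\beta+1)^2}{\Gamma(2\beta+1)}\right),\tag{2}$$
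so every variance in $(0,2]$ occurs.

### 4.2 Type 1 Error

At nominal level $0.05$, the limiting rejection probabilities are as follows.

| Marginals | Chi-square test | T-test |
|---|---|---|
| Cauchy and any law with finite mean | 0.022 | 0.050 |
| Cauchy and Cauchy | 0.002 | 0.010 |
| Cauchy and stable of index $1/2$ | 0 | 0 |
| Corollary 1(b) with six groups | 0.167 | 0.167 |

By Corollary 1(c), the smallest critical value that controls this level for all marginals is $\sqrt{38}\approx6.16$, whereas $t_{0.05}\approx2.84$.

The first row covers Figure 1 of [18], where $X$ is uniform and $Y$ is a bounded variable plus Cauchy noise. The limit there is $\mathcal N(0,2)$ in every panel, including the one-dimensional panel that resembles $U$ at $n=100$. This does not conflict with the plot, since the small parameter in our proof is of order $(\log n)^{-1/2}$.

## 5 Discussion

Condition (1) marks the boundary for the chi-square test. The test tolerates Cauchy tails, at the price of being conservative, and can fail for every marginal that violates (1). The t-test is exact only for critical tails. The permutation test remains valid throughout, and a bounded kernel always leads to the classical limit.

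Three questions remain open. We prove no rates of convergence. We do not identify the proper scaling when $T_n\to0$. We also do not know whether a supercritical law must satisfy some form of regular variation for $T_n$ to have a nondegenerate limit.

# APPENDIX

## A Background

We write $\mathbf X=(X_i,R_i)_{i\le n}$, $\mathbf Y=(Y_i,S_i)_{i\le n}$ and $Z_i=(X_i,R_i,Y_i,S_i)$, with $n\ge4$. The positive constants $c,C$ may depend on the marginals but not on $n$.

### A.1 The Bias-Corrected Statistic

All matrices are symmetric with zero diagonal, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Let $\Pi$ be the orthogonal projection onto the $n$-dimensional space of *additive* matrices, those with off-diagonal entries $d_i+d_j$. Its orthogonal complement consists of the matrices with zero row sums, which we call *centered*. The bias correction of [20] is the map $A\mapsto\tilde A=A-\Pi A$.

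Put $A_{ij}=k(X_i,X_j)$ and $B_{ij}=k(Y_i,Y_j)$ for $i\ne j$. These differ from the negatives of the distance matrices by additive matrices. Hence, with $0/0=0$,
$$T_n=n\langle a,b\rangle,\qquad a=\tilde A/\|\tilde A\|,\qquad b=\tilde B/\|\tilde B\| .$$
We also use the uncentered versions $\hat a=A/\|A\|$ and $\hat b=B/\|B\|$.

The triangle inequality gives the first bound below (compare [10, Lemma 3.2]):
$$0\le k(x,x')\le2\min(|x|,|x'|),\qquad P\big(k(X_1,X_2)>t\big)\ge G(t)^2/\nu .\tag{3}$$
For the second, partition $\mathbb R^p$ into $\nu=\nu(p)$ Borel cones of angular diameter at most $60^\circ$. Within a cone $|x-x'|\le\max(|x|,|x'|)$, so $k(x,x')\ge\min(|x|,|x'|)$. Now sum over the cones and apply Cauchy–Schwarz.

### A.2 Degenerate U-Statistics

For a symmetric square-integrable kernel $h$, let $\|h\|_{\rm op}$ be the norm of its integral operator, and put
$$\bar h(z,z')=h(z,z')-Eh(z,Z_1)-Eh(Z_1,z')+Eh(Z_1,Z_2),\qquad I_n(h)=\frac1n\sum_{i\ne j}\bar h(Z_i,Z_j).$$
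The difference $h-\bar h$ is a sum of two operators of rank at most one and norm at most $\|h\|_{\rm op}$. The variables $\bar h(Z_i,Z_j)$, $i<j$, are uncorrelated. Therefore
$$\|h-\bar h\|_2\le2\|h\|_{\rm op},\qquad EI_n(h)^2\le2\|h\|_2^2,\qquad E|I_n(h)|\le4n\|h\|_1 .\tag{4}$$
Let $[h]$ be the matrix with off-diagonal entries $h(Z_i,Z_j)/n$, so that $E\|[h]\|^2\le\|h\|_2^2$. For every fixed matrix $D$, the same orthogonality gives
$$n^2E\langle D,[\bar h]\rangle^2=2\|D\|^2\|\bar h\|_2^2,\qquad\text{and hence}\qquad E\|\Pi[\bar h]\|^2=2\|\bar h\|_2^2/n .\tag{5}$$

We use two published limit theorems.

- For fixed $h$, $I_n(h)\xrightarrow{D}\sum_iw_i(\mathcal N_i^2-1)$, where the $w_i$ are the eigenvalues of $\bar h$ [17, §5.5.2].
- For $h$ depending on $n$, write $\bar h_{ij}=\bar h(Z_i,Z_j)$. By [5, Proposition 3.2], $I_n(h)/\|\bar h\|_2\xrightarrow{D}\mathcal N(0,2)$ provided that
$$n^{-2}E\bar h_{12}^4+n^{-1}E\bar h_{12}^2\bar h_{13}^2+E\bar h_{12}\bar h_{23}\bar h_{34}\bar h_{41}=o(\|\bar h\|_2^4).\tag{6}$$

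Two elementary bounds are also needed. For $r,s>0$,
$$\int_0^1\frac{\mathbf 1\{r\vee r'\ge s\}}{(r\vee r')^2}\,dr'\le\frac2s,\qquad\int_0^1\frac{dr'}{(r\vee r')\sqrt{r'}}\le\frac4{\sqrt r}.\tag{7}$$
By the second bound and Schur's test, $|h|\le1/R_{12}$ implies $\|h\|_{\rm op}\le4$. Similarly, $|h|\le1/(R_{12}S_{12})$ implies $\|h\|_{\rm op}\le16$.

## B Proofs

The proofs of Theorems 3–5 rely only on Appendix A and Section B.1.

### B.1 Intermediate Results

The first lemma is a special case of the permutation moments in [14].

**Lemma 1.** *Let $D,F$ be fixed centered matrices, and let $F^\pi$ be $F$ relabeled by a uniform random permutation. Then $EF^\pi=0$ and*
$$E\big[F^\pi_{ij}\langle D,F^\pi\rangle\big]=\frac{2D_{ij}\|F\|^2}{n(n-3)},\qquad E\langle D,F^\pi\rangle^2=\frac{2\|D\|^2\|F\|^2}{n(n-3)} .$$

*Proof.* Put $v=E(F^\pi_{12})^2=\|F\|^2/(n(n-1))$. The zero row sums give
$$EF^\pi_{12}=0,\qquad EF^\pi_{12}F^\pi_{13}=-\frac v{n-2},\qquad EF^\pi_{12}F^\pi_{34}=\frac{2v}{(n-2)(n-3)} .$$
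The entries of $D$ sharing two, one and no indices with $\{i,j\}$ sum to $2D_{ij}$, $-4D_{ij}$ and $2D_{ij}$ respectively. Combining these facts gives the first identity. Multiplying it by $D_{ij}$ and summing gives the second. ∎

Relabeling $\mathbf Y$ at random does not change the joint law of the data. Thus $ET_n=0$ and $ET_n^2\le2n/(n-3)$.

More generally, let $D$ be a centered function of $\mathbf X$, and $F$ a centered, permutation-equivariant function of $\mathbf Y$. Chebyshev's inequality for the relabeling shows that
$$\|D\|\|F\|=o_P(1)\quad\Longrightarrow\quad n\langle D,F\rangle=o_P(1).\tag{8}$$

Next we translate (1) into quantiles. Put
$$\ell(u)=uQ(u),\qquad L(s)=\int_{1/s}^1\ell(u)^2\,\frac{du}u .$$
Since $M=Q(R_{12})$ and $R_{12}$ has density $2u$, we have $EM^2=2L(\infty)$. By (3), $dV_X\le8\,dL$.

**Lemma 2.** *Condition* (1) *holds if and only if $\ell(u)^2/L(1/u)\to0$ as $u\to0$. If $X$ is critical, then $V_X$ is slowly varying, $V_X(n)\asymp L(n)$, and*
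$$\varepsilon_n:=\sup_{u\ge1/n}\ell(u)\big/\sqrt{V_X(n)}\to0 .$$

*Proof.* Both conditions hold for bounded $X$, so let $X$ be unbounded. Put $m(t)=E\min(M,t)^2$. Then (1) says that $t^2G(t)^2=o(m(t))$.

Assume (1), and take $t=Q(u)$. Then $G(t/2)\ge u$, so $\ell(u)^2\le t^2G(t/2)^2=o(m(t))$. Since $m(t)=2L(1/u)+\ell(u)^2$, the quantile condition follows.

Conversely, assume the quantile condition. For $0<\delta<1$,
$$L(s/\delta)-L(s)\le\ell(\delta/s)^2/(2\delta^2)=o(L(s/\delta)),$$
so $L$ is slowly varying. Given $t$, take $u=G(t)/2$. Then $tG(t)\le2\ell(u)$ and $m(t)\ge2L(1/(2u))\sim2L(1/u)$, which proves (1).

Now let $X$ be critical. With $t=Q(1/s)$, (3) gives
$$V_X(s)+\ell(1/s)^2\ge E\min\big(k(X_1,X_2),t\big)^2\ge m(t)/\nu\ge2L(s)/\nu .$$
Together with $dV_X\le8\,dL$, this shows that $V_X\asymp L$ and that $V_X$ is slowly varying.

Finally, for any $\eta>0$ there is $u_0$ such that $\ell(u)^2\le\eta L(n)$ on $[1/n,u_0]$. On $[u_0,1)$ the function $\ell$ is bounded, while $L(n)\to\infty$. Hence $\varepsilon_n\to0$. ∎

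**Lemma 3.** *Let $Y$ be subcritical. Then $\|\bar k\|_2>0$ under the law of $Y$, and $g=\bar k/\|\bar k\|_2$ is positive semidefinite. If $g\in L^3$, then $Eg(Y_1,Y_2)^3\ge0$, with strict inequality when $Y$ has no atoms.*

*Proof.* Consider the half-spaces $H=\{y:\theta\cdot y>s\}$ with $|\theta|=1$ and $s>0$. For a suitable multiple $dH$ of $d\theta\,ds$, we have $|y-y'|=\int|\mathbf 1_H(y)-\mathbf 1_H(y')|\,dH$. Thus $k(y,y')=2\int\mathbf 1_H(y)\mathbf 1_H(y')\,dH$.

Put $\phi_H=\mathbf 1_H-P(Y\in H)$ and $\kappa(y)=Ek(y,Y)$. Then
$$\bar k(y,y')=2\int\phi_H(y)\phi_H(y')\,dH,\qquad2\int|\phi_H(y)\phi_H(y')|\,dH\le\bar k(y,y')+2\kappa(y)+2\kappa(y').$$
Subcriticality gives $P(|Y|>t)\le C/t$. By (3), $\kappa(y)\le C\log(2+|y|)$, so $\kappa(Y)$ has all moments. Fubini's theorem now gives positive semidefiniteness. For $r\in\{2,3\}$ with $\bar k\in L^r$, it also gives
$$E\bar k(Y_1,Y_2)^r=2^r\int\big(E[\phi_{H_1}(Y)\cdots\phi_{H_r}(Y)]\big)^2\,dH_1\cdots dH_r .$$
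If $P(Y\in\partial H)=0$, the integrand is continuous at $(H,\dots,H)$. With $w=P(Y\in H)$, its value there is $w^2(1-w)^2$ for $r=2$, and $w^2(1-w)^2(1-2w)^2$ for $r=3$.

Since $Y$ is non-constant, some such $H$ has $0<w<1$. If $Y$ has no atoms, then some coordinate has infinite support, so we can also arrange $w\ne1/2$. ∎

For subcritical $X$ put $f_n=f$. For critical $X$ put
$$f_n=\frac{k(X_1,X_2)\mathbf 1\{R_{12}\ge1/n\}}{\sqrt{V_X(n)}},\qquad\text{so that}\qquad0\le f_n\le\frac{2\varepsilon_n\mathbf 1\{R_{12}\ge1/n\}}{R_{12}} .\tag{9}$$
In both cases $\|f_n\|_2=1$, and $\|f_n-\bar f_n\|_2\to0$ by (4) and (7). Define $g_n$ and $\varepsilon_n'$ from $Y$ in the same way.

**Lemma 4.** *If $X$ is not supercritical, then $\|a-\widetilde{[\bar f_n]}\|=o_P(1)$. If neither variable is supercritical, then $T_n=I_n(f_ng_n)+o_P(1)$.*

*Proof.* For subcritical $X$, the matrix $a$ is $\widetilde{[f]}$ divided by its norm. This norm tends to $1$ in probability, by (5) and the law of large numbers for U-statistics.

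Let $X$ be critical, and fix $\delta\in(0,1)$. The probability that some $R_{ij}$ is below $\delta/n$ is at most $\delta^2$. The entries of $A/(n\sqrt{V_X(n)})$ with $\delta/n\le R_{ij}<1/n$ have expected sum of squares at most $V_X(n/\delta)/V_X(n)-1$, which tends to $0$. Hence
$$\big\|A/(n\sqrt{V_X(n)})-[f_n]\big\|=o_P(1).$$
By (7) and (9), $f_n\le2\varepsilon_nn$ and $E[f_n^2\mid Z_1]\le8\varepsilon_n^2n$. So $\|[f_n]\|^2$ has mean $1-1/n$ and variance at most
$$2n^{-2}Ef_n^4+4n^{-1}E\big(E[f_n^2\mid Z_1]\big)^2\le40\varepsilon_n^2 .$$
Both $\|[f_n]-[\bar f_n]\|$ and $\|\Pi[\bar f_n]\|$ are $o_P(1)$. Therefore $\tilde A/(n\sqrt{V_X(n)})$ is within $o_P(1)$ of $\widetilde{[\bar f_n]}$, and its norm tends to $1$. This proves the first claim.

By (8),
$$T_n=n\langle[\bar f_n],[\bar g_n]\rangle-n\langle\Pi[\bar f_n],[\bar g_n]\rangle+o_P(1).$$
The second term has second moment at most $4/n$, by (5). The first term equals $I_n(\bar f_n\bar g_n)$. Independence gives $\|\bar f_n\bar g_n-f_ng_n\|_2\to0$, and (4) completes the proof. ∎

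**Lemma 5.**

(a) *If $X$ is not subcritical, then $\|a-\hat a\|=o_P(1)$, and $\|\hat a\|=1$ with probability tending to one. If moreover $Y$ is subcritical, then*
$$T_n=W_n+o_P(1),\qquad W_n=\sum_{i\ne j}\hat a_{ij}\,g(Y_i,Y_j).$$

(b) *If $Y$ is not subcritical, then $nb_{12}=o_P(1)$.*

*Proof.* (a) By (3), $Ek(X_1,X_2)^2=\infty$. The law of large numbers for truncations of this kernel gives $\|A\|/n\to\infty$ almost surely.

Fix $\delta\in(0,1)$, put $J=\{i:R_i<\delta\}$, and let $A'$ be $A$ with all entries outside $J\times J$ set to zero. Then $\|A-A'\|\le2Q(\delta)n$. An additive matrix $(d_i+d_j)$ has squared norm at least $2(n-2)|d|^2$, and its $J\times J$ block has squared norm at most $4|J||d|^2$. By duality,
$$\|\Pi A'\|^2\le\frac{2|J|}{n-2}\|A'\|^2 .$$
Thus $\limsup\|\Pi A\|/\|A\|\le\sqrt{2\delta}$ almost surely. Letting $\delta\to0$ proves the first claim.

If $Y$ is subcritical, Lemma 4 and (8) give $T_n=n\langle a,[g]\rangle+o_P(1)$. By (5) we may replace $a$ with $\hat a$.

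(b) By exchangeability and part (a),
$$n(n-1)E(b_{12}-\hat b_{12})^2=E\|b-\hat b\|^2\to0 .$$
Also $n\hat b_{12}=k(Y_1,Y_2)\,n/\|B\|=o_P(1)$. ∎

By the *ordered labeling* we mean that the pairs are sorted so that $R_1<\dots<R_n$. Sorting leaves $T_n$ and $W_n$ unchanged, and the $Y_i$ remain i.i.d. and independent of $\mathbf X$.

**Lemma 6.** *Let $X$ be supercritical. Along a subsequence there are events $\mathcal E_n$, determined by $\mathbf X$, with $P(\mathcal E_n)\ge c$. On $\mathcal E_n$, in the ordered labeling,*
$$\hat a_{12}\ge c,\qquad1-2\hat a_{12}^2\le C\operatorname{tr}(\hat a^3).$$

*Proof.* By Lemma 2, there are $\eta>0$ and a sequence $u\to0$ with $\ell(u)^2\ge\eta L(1/u)$. Take $n=\lfloor1/u\rfloor$.

The probability that exactly three ranks fall below $u$ tends to $e^{-1}/6>1/20$. Given this, the three observations lie in a common cone with probability at least $\nu^{-2}$. Furthermore,
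$$E\sum_{i\ne j}A_{ij}^2\mathbf 1\{R_{ij}\ge u\}\le8n^2L(1/u)\le8Q(u)^2/\eta .$$
So for a large constant $\Lambda$, this sum exceeds $\Lambda Q(u)^2$ with probability at most $1/(40\nu^2)$.

Let $\mathcal E_n$ be the event that exactly three ranks are below $u$, the three observations share a cone, and the sum is at most $\Lambda Q(u)^2$. Eventually $P(\mathcal E_n)\ge1/(40\nu^2)$. On $\mathcal E_n$,
$$\min(A_{12},A_{13},A_{23})\ge|X_3|\ge Q(u)>0,\qquad\|A\|^2\le2A_{12}^2+(16+\Lambda)|X_3|^2 .$$
Hence $\hat a_{12}^2\ge1/(18+\Lambda)$ and $1-2\hat a_{12}^2\le(16+\Lambda)\hat a_{13}\hat a_{23}$. The entries of $\hat a$ are nonnegative, so $\operatorname{tr}(\hat a^3)\ge\hat a_{12}\hat a_{13}\hat a_{23}$, and the claim follows. ∎

### B.2 Proof of Theorem 1

(a) First let both variables be subcritical. If some weight $\lambda_i\mu_j$ equals $1$, the limit in Theorem 3(a) is $U$. Otherwise the largest weight is below $1$, and the limit has a finite exponential moment of some order $s>1/2$. Its upper tail is then $O(e^{-st})$, which is eventually smaller than $P(U\ge t)=e^{-t/2+o(t)}$.

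If one variable is critical, Theorem 3 shows that every subsequential limit is centered normal with variance at most $2$. For $\alpha\le0.05$ we have $t_\alpha>1+\sqrt3$, and so $t_\alpha/\sqrt2\ge\sqrt{t_\alpha+1}$. The asymptotic size is therefore at most $1-\Phi(\sqrt{t_\alpha+1})=\alpha/2$.

(b) By Theorem 4(b), the asymptotic size is at least $\exp(-C\log^2t_\alpha)$ for small $\alpha$. On the other hand, $\alpha=\exp(-t_\alpha/2+o(t_\alpha))$. ∎

### B.3 Proof of Theorem 2

The limit in Theorem 3(a) has third cumulant $8\sum\lambda_i^3\mu_j^3>0$, so it is not normal. Theorem 3 therefore settles all cases in which neither variable is supercritical.

It remains to derive a contradiction from $T_n\xrightarrow{D}\mathcal N(0,2)$ when $X$ is supercritical. We work in the ordered labeling, along the subsequence of Lemma 6.

*Case 1: $Y$ is not subcritical.* Since $\limsup ET_n^2\le2$ and the limit has variance $2$, the variables $T_n^2$ are uniformly integrable. The variables $nb_{12}$ are bounded in $L^2$ by exchangeability, and are $o_P(1)$ by Lemma 5(b). For every $\eta>0$,
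$$E|T_n\,nb_{12}|\le\eta E|T_n|+C\big(E[T_n^2;\ |nb_{12}|>\eta]\big)^{1/2},$$
so $E|T_n\,nb_{12}|\to0$. But Lemma 1 gives
$$E[T_n\,nb_{12}\mid\mathbf X]=\frac{2n}{n-3}\,a_{12}\,E\|b\|^2 .$$
By Lemmas 5 and 6, $E\|b\|^2\to1$ and $\liminf E|a_{12}|>0$. This is a contradiction.

*Case 2: $Y$ is subcritical.* By Lemma 5, $W_n\xrightarrow{D}\mathcal N(0,2)$. We also have $EW_n^2\le2$ and
$$E[W_n\mid\mathbf X,Y_1,Y_2]=2\hat a_{12}\,g(Y_1,Y_2).$$

We first show that $g\in L^4$. Let $\varphi_m(x)$ equal $x^4$ on $[-m,m]$ and continue along its tangent lines outside. This function is even, convex and Lipschitz. Jensen's inequality and Lemma 6 give
$$c\,E\varphi_m\big(2c\,g(Y_1,Y_2)\big)\le E\varphi_m(W_n)\to E\varphi_m(\mathcal N(0,2))\le12 .$$
Letting $m\to\infty$ shows that $g\in L^4$.

For martingale differences $d_j$, the Burkholder and Minkowski inequalities give $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. Given $\mathbf X$, apply this to $d_j=\sum_{i<j}\hat a_{ij}g(Y_i,Y_j)$, and then to each inner sum. This yields $\sup_nEW_n^4<\infty$, and therefore $EW_n^3\to0$.

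In the expansion of the cube, only triple edges and triangles have nonzero mean. Thus
$$EW_n^3=4\,Eg(Y_1,Y_2)^3\;E\sum_{i\ne j}\hat a_{ij}^3+8\sum_j\mu_j^3\;E\operatorname{tr}(\hat a^3).$$
Both terms are nonnegative by Lemma 3, so both tend to zero. If $Y$ has no atoms, Lemmas 3 and 6 bound the first term away from zero, which is a contradiction.

Suppose instead that $Y$ has an atom $y$. By (5) and Lemma 6,
$$E\big[(W_n-\sqrt2\,g(Y_1,Y_2))^2;\ \mathcal E_n\big]=4E\big[1-\sqrt2\,\hat a_{12};\ \mathcal E_n\big]\le C\,E\operatorname{tr}(\hat a^3)\to0 .$$
The limit law then has an atom of mass at least $c\,P(Y=y)^2$ at $\sqrt2\,g(y,y)$. This is again a contradiction. ∎

### B.4 Proof of Corollary 1

Part (a) is Theorem 2 for a bounded $Y$.

(b) Here $X_i=e^{1/R_i}$. In the ordered labeling, $A_{12}=A_{21}=2X_2$ and all other entries are at most $2X_3$. Since
$$n^{-1}\log(X_2/X_3)\xrightarrow{D}1/\tau_2-1/\tau_3>0,$$
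we have $nX_3/X_2=o_P(1)$. Hence $\hat a_{12}\to1/\sqrt2$ in probability. Lemma 5 and (5) now give
$$T_n\xrightarrow{D}\sqrt2\,g(Y_1,Y_2)\tag{10}$$
for every subcritical $Y$. For equiprobable labels, $g(y,y')=(K\mathbf 1\{y=y'\}-1)/\sqrt{K-1}$.

(c) Cantelli's inequality gives $\limsup P(T_n>t)\le2/(2+t^2)$ for $t>0$, which equals $1/K$ at $t=\sqrt{2(K-1)}$.

For a smaller $t$, take $X$ as in (b) and make the label probabilities slightly unequal. By continuity, $\sqrt2\,g(y,y)>t$ for every label $y$, while $P(Y_1=Y_2)>1/K$. By (10), the asymptotic size exceeds $1/K$. ∎

### B.5 Proof of Theorem 3

**Lemma 7.** *Suppose that $\|h_n\|_2^2\to\rho$, $\|h_n\|_{\rm op}\to0$, $\|h_n\|_\infty=o(n)$ and $\sup_zEh_n(z,Z_1)^2=o(n)$. Then $I_n(h_n)\xrightarrow{D}\mathcal N(0,2\rho)$.*

*Proof.* By (4) and the triangle inequality, $\bar h_n$ satisfies the same four hypotheses. If $\rho=0$, use (4). Otherwise, the left side of (6) is at most
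$$\Big(n^{-2}\|\bar h_n\|_\infty^2+n^{-1}\sup_zE\bar h_n(z,Z_1)^2+\|\bar h_n\|_{\rm op}^2\Big)\|\bar h_n\|_2^2\to0 .\qquad∎$$

By Lemma 4, it suffices to find the limit of $I_n(f_ng_n)$.

(a) The kernel $fg$ is fixed and doubly centered, with eigenvalues $\lambda_i\mu_j$. The classical theorem in Appendix A.2 applies.

(b) Let $X$ be critical, and let $g^{(m)}$ be $g$ clipped to $[-m,m]$. By (7) and (9), the kernel $f_ng^{(m)}$ satisfies Lemma 7 with $\rho=\|g^{(m)}\|_2^2$. By (4),
$$EI_n\big(f_n(g-g^{(m)})\big)^2\le2\|g-g^{(m)}\|_2^2$$
uniformly in $n$. Now let $m\to\infty$.

(c) Fix $\delta\in(0,1)$. Write $f_ng_n=h^++h^0+h^-$, where the three terms are the restrictions of $f_ng_n$ to
$$\{nR_{12}S_{12}\ge1\},\qquad\{\delta\le nR_{12}S_{12}<1\},\qquad\{nR_{12}S_{12}<\delta\}.$$

*Large rectangles.* Integrating out $\mathbf Y$ shows that $\|h^+\|_2^2=\rho_n$. By (9), $0\le h^+\le4\varepsilon_n\varepsilon_n'/(R_{12}S_{12})$. Hence $\|h^+\|_\infty\le4\varepsilon_n\varepsilon_n'n$ and $\|h^+\|_{\rm op}\le64\varepsilon_n\varepsilon_n'$.

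For the last hypothesis of Lemma 7, integrate first over $S_2$, using (7) with $s=1/(nR_{12})$. Then integrate over $R_2$, using (3):
$$E[(h^+)^2\mid Z_1]\le8n\varepsilon_n'^2\,E[R_{12}f_n^2\mid Z_1]\le32n\varepsilon_n'^2\Big(\varepsilon_n^2+\frac{L_X(n)}{V_X(n)}\Big)=o(n).$$
The two terms in parentheses come from $R_2\le R_1$ and from $R_2>R_1$. Lemma 7 gives $I_n(h^+)\xrightarrow{D}\mathcal N(0,2\rho)$ along the subsequence.

*Intermediate rectangles.* Given $\mathbf X$, the variable $S_{12}$ is confined to an interval whose endpoints have ratio at most $1/\delta$. Its density is $2s$, and $g_n^2\le4\varepsilon_n'^2/S_{12}^2$. Therefore
$$\|h^0\|_2^2\le8\varepsilon_n'^2\log(1/\delta)\to0,$$
and $I_n(h^0)=o_P(1)$.

*Small rectangles.* This term need not be small in $L^2$, so we bound it in $L^1$. Set $\ell_X$ and $\ell_Y$ to zero outside $[1/n,1)$. Using (3) and substituting $w=rs$,
$$\sqrt{V_X(n)V_Y(n)}\,\|h^-\|_1\le16\iint_{rs<\delta/n}\ell_X(r)\ell_Y(s)\,dr\,ds=16\int_0^{\delta/n}\!\int\ell_X(r)\,\ell_Y(w/r)\,\frac{dr}r\,dw .$$
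By Cauchy–Schwarz for the measure $dr/r$, the inner integral is at most $\sqrt{L_X(n)L_Y(n)}$. Lemma 2 and (4) give $E|I_n(h^-)|\le C\delta$, with $C$ independent of $\delta$.

Since $h^+$ does not depend on $\delta$, letting $\delta\to0$ completes the proof. ∎

### B.6 Proof of Theorem 4

In both parts $Y$ is subcritical, so $T_n=W_n+o_P(1)$. We use the ordered labeling, and the subsequence and constant $c$ of Lemma 6.

Put $v(y)=Eg(y,Y)^2$. Given $(\mathbf X,Y_1,Y_2)$, the variable $W_n$ has mean $2\hat a_{12}g(Y_1,Y_2)$ and variance at most
$$2+8\sum_{j\ge3}\big(\hat a_{1j}^2v(Y_1)+\hat a_{2j}^2v(Y_2)\big)\le2+4\max\big(v(Y_1),v(Y_2)\big).$$
Define the event
$$\mathcal F_t=\Big\{2c\,g(Y_1,Y_2)\ge t+1+\sqrt{2+4\max(v(Y_1),v(Y_2))}\Big\}.$$
On $\mathcal E_n\cap\mathcal F_t$, Cantelli's inequality gives $W_n>t+1$ with conditional probability at least $1/2$. The events $\mathcal E_n$ and $\mathcal F_t$ are independent, so
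$$\limsup_nP(T_n>t)\ge\tfrac c2\,P(\mathcal F_t).$$

(a) For $Y\sim\mathrm{Bernoulli}(\theta)$,
$$g(y,y')=\frac{(y-\theta)(y'-\theta)}{\theta(1-\theta)},\qquad g(1,1)=v(1)=\frac{1-\theta}\theta .$$
Take $\theta=1/(1+\Lambda t)$, where $\Lambda$ is large and depends only on $c$. Then $\mathcal F_t$ contains $\{Y_1=Y_2=1\}$, which has probability at least $(1+\Lambda)^{-2}t^{-2}$.

(b) Since $k(y,Y)\le2|Y|$, the functions $\kappa$ and $v$ are bounded. So for a suitable $C$, $\mathcal F_t$ contains $\{k(Y_1,Y_2)>Ct\}$ for all $t\ge1$. Now apply (3). ∎

### B.7 Proof of Theorem 5

Use the ordered labeling. Poisson convergence of the extremes [15, Chapter 6] gives, for each $m$,
$$(X_1,\dots,X_m)/Q(1/n)\xrightarrow{D}(\xi_1,\dots,\xi_m).$$
Let $A^\infty$ have off-diagonal entries $k(\xi_i,\xi_j)$. Its norm is almost surely finite, by (3) and $\sum_jj\tau_j^{-2/\gamma}<\infty$. Its norm is positive, because two of the first $\nu+1$ points share a cone.

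Fix $\Lambda>1$. Outside an event of probability at most $\Lambda/m$, we have $R_{m+1}\ge\Lambda/n$. In that case every entry of $A$ outside the leading $m\times m$ block has $R_{ij}\ge\Lambda/n$. Karamata's theorem gives
$$\frac{E\sum_{i\ne j}A_{ij}^2\mathbf 1\{R_{ij}\ge\Lambda/n\}}{Q(1/n)^2}\le\frac{8n^2L(n/\Lambda)}{Q(1/n)^2}\to\frac{8\Lambda^{2-2/\gamma}}{2/\gamma-2}.$$
Choose $\Lambda$ large, and then $m$ large. Since $k$ is continuous and homogeneous, it follows that $A/Q(1/n)\xrightarrow{D}A^\infty$ in the space of square-summable arrays. Hence $\hat a\xrightarrow{D}A^\infty/\|A^\infty\|$ in that space.

If $Y$ is subcritical, (5) shows that $D\mapsto\sum_{i\ne j}D_{ij}g(Y_i,Y_j)$ is continuous from that space into $L^2$. The conditional characteristic function of $W_n$ is thus a bounded continuous function of $\hat a$. So $W_n\xrightarrow{D}W$, and Lemma 5 applies.

If $Y$ is not subcritical, let $\hat a^{(m)}$ be the leading $m\times m$ block of $\hat a$. Lemma 5(b) gives $n\langle\hat a^{(m)},b\rangle=o_P(1)$. Applying Lemma 1 to the centered part of $a-\hat a^{(m)}$ gives
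$$E\big[(T_n-n\langle\hat a^{(m)},b\rangle)^2\mid\mathbf X\big]\le\frac{2n}{n-3}\|a-\hat a^{(m)}\|^2 .$$
The right side tends to zero in probability as $n\to\infty$ and then $m\to\infty$. Hence $T_n=o_P(1)$. ∎

## C Example Details

Let $\eta_n,\eta_n'$ be independent variables on $[0,1]$ with distribution functions $V_X(n^x)/V_X(n)$ and $V_Y(n^x)/V_Y(n)$. Then $\rho_n=P(\eta_n+\eta_n'\le1)$. If $V_X$ and $V_Y$ are asymptotic to positive multiples of $(\log s)^\beta$ with $\beta>0$, it follows that
$$\rho_n\to\int_0^1(1-x)^\beta\,\beta x^{\beta-1}\,dx=\frac{\Gamma(\beta+1)^2}{\Gamma(2\beta+1)} .\tag{11}$$

**Power tails of index one.** Let $X$ be regularly varying with $tG(t)\to c\in(0,\infty)$. Given $R_1<1/s$, the pair $(sR_1,X_1/s)$ converges in distribution to $(\zeta,c\Theta/\zeta)$. Here $\zeta$ is uniform on $(0,1)$ and independent of $\Theta\sim\sigma$. By homogeneity,
$$V_X(2s)-V_X(s)=E\big[k(X_1/s,X_2/s)^2\,\mathbf 1\{sR_{12}\ge1/2\}\ \big|\ R_{12}<1/s\big].$$
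The integrand is bounded, by (3). So the right side converges, and its limit is positive by the cone argument in Appendix A.1. Hence $V_X(s)$ is asymptotic to a multiple of $\log s$. Equation (11) then gives $\rho_n\to1/2$ for two such variables. This includes Cauchy laws in every dimension.

**Logarithmic corrections.** On the line, $k(x,x')=2\min(|x|,|x'|)\mathbf 1\{xx'>0\}$. Thus $V_X=4L$ for symmetric $X$. The tail in (2) gives $\ell(u)^2\sim(\log(1/u))^{\beta-1}$, so $X$ is critical by Lemma 2.

For $\beta>0$ we get $V_X(s)\sim4(\log s)^\beta/\beta$, and (11) applies. For $\beta=0$ we get $V_X(s)\sim4\log\log s$. Then $\eta_n$ and $\eta_n'$ tend to zero in probability, so $\rho_n\to1$, which is case (ii) of Theorem 2.
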